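# On the Invariant Classes with Equal Lagrange and Fenchel-Lagrange Duals: An Asymmetric Convexity in Four Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka and Boţ proved that the Lagrange and Fenchel-Lagrange duals have equal values for convex data. We ask which classes of functions on $\mathbb Z^m\times\mathbb R^r$ can replace the convex ones. The classes considered are invariant under translations and addition of affine functions, consist of lower semicontinuous real functions with affine minorants, and have a supercoercive member.

Up to a linear change of variables there is one maximal class for $m\le3$, and there are exactly four for $m=4$. The count uses the enumeration of periodic triangulations by Dutour Sikirić and Garber, which is computer-assisted for $m=4$. Three of the four classes come from quadratic forms. The fourth, which we describe by explicit inequalities, is not invariant under $x\mapsto-x$, and no polynomial induces its triangulation. Asymmetric maximal classes exist for every $m\ge4$.

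It follows that every periodic triangulation of $\mathbb Z^4$ is regular, which Dutour Sikirić and Garber left open.

## 1 The mixed-integer problem and its admissible classes

Let $X=\mathbb Z^m\times\mathbb R^r\subseteq\mathbb R^n$ with $n=m+r\ge1$. For $f,g_1,\dots,g_k:X\to\mathbb R$ we study

$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in X: g(x)\leqq0\}\ne\emptyset .$$

Conjugates are formed after extension by $+\infty$ outside $X$. With the numbering of [11], the Lagrange dual and the Fenchel-Lagrange dual are

$$(P_1^*)\qquad\sup_{q\geqq0}\ \inf_{x\in X}[f(x)+q^Tg(x)],$$

$$(P_3^*)\qquad\sup_{p\in\mathbb R^n,\ q\geqq0}\Big\{-f^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)]\Big\}.$$

One always has $\sup(P_1^*)\ge\sup(P_3^*)$. By Theorem 1 of [11], equality holds for convex functions on a convex set, even if both values are below $\inf(P)$. We turn this conclusion into an axiom.

**Definition 1** A class $\mathcal F$ of lower semicontinuous functions $X\to\mathbb R$ is *admissible* if:

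- **(A1)** every member has an affine minorant, and some member $h$ is supercoercive, i.e. $h(x)/|x|\to\infty$ as $|x|\to\infty$;
- **(A2)** $f(\cdot+a)+l\in\mathcal F$ whenever $f\in\mathcal F$, $a\in X$ and $l$ is affine;
- **(A3)** $\sup(P_1^*)=\sup(P_3^*)$ for all $k\ge1$ and all $f,g_1,\dots,g_k\in\mathcal F$ with $G\neq\emptyset$.

Maximality refers to inclusion. Two classes are *equivalent* if a linear automorphism of $\mathbb R^n$ mapping $X$ onto itself carries one to the other.

A *periodic triangulation* $\mathcal T$ of $\mathbb Z^m$ is a face-to-face triangulation of $\mathbb R^m$ with vertex set $\mathbb Z^m$ that is invariant under integer translations. Let $K(\mathcal T)$ consist of the functions $\varphi:\mathbb Z^m\to\mathbb R$ whose piecewise affine interpolant on $\mathcal T$ is convex.

Two adjacent $m$-simplices share a *wall*. Their $m+2$ vertices $z_i$ have an affine dependence $(c_i)$, which we take to be positive at the two vertices off the wall. By the local criterion for convexity (cf. [5]), $\varphi\in K(\mathcal T)$ if and only if all *wall inequalities* $\sum c_i\varphi(z_i)\ge0$ hold. If they are all strict, then $\varphi$ *induces* $\mathcal T$, and $\mathcal T$ is called *regular*. A triangulation induced by a positive definite quadratic form is *Delaunay*. It satisfies $\mathcal T=-\mathcal T$.

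For a real $r\times m$ matrix $A$ put

$$K(\mathcal T,A)=\{(z,y)\mapsto\varphi(z)+\psi(y-Az):\ \varphi\in K(\mathcal T),\ \psi:\mathbb R^r\to\mathbb R\text{ convex}\}.$$

We call this a *Delaunay class* if $\mathcal T$ is Delaunay. For $m=0$ it is the class of convex functions. If $\mathcal T$ is cut out by the hyperplanes $z_i\in\mathbb Z$ and $z_i-z_j\in\mathbb Z$, then $K(\mathcal T)$ consists of the real-valued $L^\natural$-convex functions (cf. [7, Ch. 7]).

**Theorem 1** *Let $r\ge0$ be arbitrary.*

**(a)** *For $m\le3$ there is, up to equivalence, exactly one maximal admissible class. It consists of the functions $\varphi(z)+\psi(y)$ with $\varphi$ $L^\natural$-convex and $\psi$ convex.*

**(b)** *For $m=4$ there are, up to equivalence, exactly four maximal admissible classes. Three are Delaunay classes. The fourth consists of the functions $\varphi(z)+\psi(y)$ with $\psi$ convex and $\varphi$ in the class $\mathcal E$ of Definition 2.*

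**(c)** *A maximal admissible class that is not invariant under $f\mapsto f(-\,\cdot)$ exists if and only if $m\ge4$.*

The equality of the duals was extended to nearly convex data in [3]. Classes of discretely convex sets and functions are studied in [4] and [7]. The idea in Proposition 1 below, that convex envelopes add when they have common representing combinations, appears in the work of Tardella [9] and Tawarmalani [10].

The triangulation behind $\mathcal E$ was described by Alexeev ([1, Example 5.13.1], [2, §4]). We also use the following result of Dutour Sikirić and Garber [6, §1, Theorems 4.5 and 5.5], announced in [2] from work with Erdahl.

**(DG)** *Up to $GL_m(\mathbb Z)$ there is one periodic triangulation of $\mathbb Z^m$ for $m\le3$, and it is Delaunay. For $m=4$ there are four, of which exactly three are Delaunay.*

Whether the fourth triangulation is regular is not decided in [6]. Our main step is to prove that it is.

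## 2 The relations between admissible classes and periodic triangulations

Let $f:X\to\mathbb R$ have an affine minorant. Since $\operatorname{conv}X=\mathbb R^n$, the function $\bar f=f^{**}$ is finite and equals the convex envelope of $f$. Hence, for data with affine minorants and any $x\in\mathbb R^n$,

$$-f^*(p)+\inf_{x'\in X}[p^Tx'+q^Tg(x')]\le\bar f(x)+\overline{q^Tg}(x).\tag{1}$$

**Proposition 1** *Under* (A1) *and* (A2), *condition* (A3) *is equivalent to:*

**(R)** *Every $x\in\mathbb R^n$ is a convex combination $\sum\lambda_ix_i$ of points of $X$ such that $\bar f(x)=\sum\lambda_if(x_i)$ for all $f\in\mathcal F$ simultaneously.*

Proof: Assume (R). Fix $q\geqq0$ such that $\alpha=\inf_X(f+q^Tg)$ is finite, and put $\gamma=\sum q_i\bar g_i$. By (R), $\bar f+\gamma\ge\alpha$ on $\mathbb R^n$. Fenchel's theorem for finite convex functions [8, Theorem 31.1] gives $p$ with

$$\inf_x[\bar f(x)-p^Tx]+\inf_x[p^Tx+\gamma(x)]\ge\alpha .$$

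On $X$ we have $f\ge\bar f$ and $q^Tg\ge\gamma$. Thus $\sup(P_3^*)\ge\alpha$, and (A3) follows.

Now assume (A3) and fix $x\in\mathbb R^n$. Put

$$\mathcal F_x=\{f\in\mathcal F:f\ge0,\ \bar f(x)=0\},\qquad Z(x)=\{x'\in X:f(x')=0\ \ \forall f\in\mathcal F_x\}.$$

Subtracting from $f\in\mathcal F$ a supporting affine function of $\bar f$ at $x$ gives a member of $\mathcal F_x$. In particular, some $f_1\in\mathcal F_x$ is supercoercive. Take any $f_2,\dots,f_k\in\mathcal F_x$, and let $Z_k$ be the zero set of $s=f_1+\dots+f_k$. It is compact. We show by induction on $k$ that $x\in\operatorname{conv}Z_k$.

If not, there is an affine $l$ with $l(x)=-1$ and $l>0$ on $Z_k$. On the closed set $X\cap\{l\le0\}$ the function $s$ is positive, lower semicontinuous and supercoercive. Therefore $s+\varepsilon l\ge0$ on $X$ for some $\varepsilon>0$. For $k=1$ this contradicts $\bar f_1(x)=0$.

For $k>1$ minimize $f_k+\varepsilon l$ subject to $f_1,\dots,f_{k-1}\le0$. The feasible set is $Z_{k-1}$, and its convex hull contains $x$. So (1) gives $\sup(P_3^*)\le-\varepsilon$. The choice $q=(1,\dots,1)^T$ gives $\sup(P_1^*)\ge0$, contradicting (A3).

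By Carathéodory's theorem, the representations of $x$ as a convex combination of $n+1$ points of $Z_k$ form a nonempty compact set. These sets have the finite intersection property as $k$ and $f_2,\dots,f_k$ vary. Hence $x\in\operatorname{conv}Z(x)$. This gives (R) for $\mathcal F_x$, and therefore for $\mathcal F$. ■

For an admissible class we call the compact sets $C(x)=\operatorname{conv}Z(x)$ its *cells*.

**Lemma 1** *The cells of an admissible class have the following properties.*

(i) *$C(x)=\{x':\bar f(x')=0\ \forall f\in\mathcal F_x\}$, every $\bar f$ is affine on $C(x)$, and $x'\in C(x)$ implies $C(x')\subseteq C(x)$.*

(ii) *If $D\subseteq C(x)$ is convex and $x'\in\operatorname{rint}D$, then $D\subseteq C(x')$.*

(iii) *$C(x+a)=C(x)+a$ for $a\in X$, and the diameters of the cells are uniformly bounded.*

(iv) *$C(a)=\{a\}$ for $a\in X$, and $\bar f=f$ on $X$ for every $f\in\mathcal F$.*

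Proof: (i) For $f\in\mathcal F_x$, the nonnegative convex function $\bar f$ vanishes on $Z(x)$, hence on $C(x)$. Conversely, if all these functions vanish at $x'$, then $\mathcal F_x\subseteq\mathcal F_{x'}$, so $x'\in C(x')\subseteq C(x)$. Every member of $\mathcal F$ differs from a member of $\mathcal F_x$ by an affine function, so its envelope is affine on $C(x)$.

(ii) For $f\in\mathcal F_{x'}$, the function $\bar f$ is affine and nonnegative on $D$ and vanishes at $x'$. It therefore vanishes on $D$.

(iii) The first assertion follows from (A2). For $x\in[0,1]^m\times\{0\}$, the supporting affine functions of $\bar h$ at $x$ are bounded by $c(1+|\cdot|)$ with one constant $c$. So all these sets $Z(x)$ lie in the bounded set $\{h\le c(1+|\cdot|)\}$.

(iv) If $a\in Z(0)$, then $C(0)+a=C(a)\subseteq C(0)$, and compactness forces $a=0$. Translation gives $Z(a)=\{a\}$ for all $a\in X$, which implies both assertions. ■

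**Theorem 2** *A class satisfying* (A1) *and* (A2) *is admissible if and only if it is contained in $K(\mathcal T,A)$ for some periodic triangulation $\mathcal T$ and some matrix $A$.*

Proof: Let $\mathcal F\subseteq K(\mathcal T,A)$ and $x=(z,y)\in\mathbb R^n$. Write $z=\sum\lambda_iz_i$ using the vertices of a simplex containing $z$, and put $x_i=(z_i,\,y+A(z_i-z))$. Replacing $\varphi$ by its interpolant extends $f=\varphi(z)+\psi(y-Az)$ to a convex function $F$. Then

$$F(x)\le\bar f(x)\le\sum\lambda_if(x_i)=F(x),$$

so (R) holds. For the converse let $\mathcal F$ be admissible.

*The case $r=0$.* The cells are lattice polytopes of bounded diameter, so they form a locally finite cover of $\mathbb R^m$. We first show that $x\in\operatorname{rint}C(x)$.

Let $x+v\in C(x)$. By local finiteness, some cell contains a segment $[x-\delta v,x]$ with $\delta>0$. Let $f\in\mathcal F_x$ and $p\in\partial\bar f(x)$. Both $f$ and $f-p^T(\cdot-x)$ belong to $\mathcal F_x$, so Lemma 1(i) gives $p^Tv=0$. Hence the directional derivative of $\bar f$ at $x$ along $-v$ is zero. Being affine on the segment, $\bar f$ vanishes there. Thus $x-\delta v\in C(x)$, as required.

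Let $D$ be a face of a cell $C$, and let $x\in\operatorname{rint}D$. Then $D\subseteq C(x)\subseteq C$ by Lemma 1. Since $x\in\operatorname{rint}C(x)$, it follows that $D=C(x)$. If two cells meet, take $x$ in the relative interior of their intersection. By Lemma 1 the intersection equals $C(x)$, which we have just seen to be a face of both.

The cells therefore form a periodic complex of lattice polytopes. Lifting the vertices of each cell by one generic quadratic form refines it to a periodic triangulation $\mathcal T$ [6, Lemma 2.8]. By Lemma 1(i) and (iv), $\mathcal F\subseteq K(\mathcal T)$.

*The case $r>0$.* Let $\pi(z,y)=z$. Let $H$ be the set of $a\in X$ such that $y\mapsto f(a+(0,y))-f(0,y)$ is constant for every $f\in\mathcal F$. By (A2), $H$ is a group.

Let $C$ be a cell, $c\in\operatorname{rint}C$ and $c'\in C$. Since $\bar f$ is affine on the cell $C+(0,y)$, every subgradient at $c+(0,y)$ is also one at $c'+(0,y)$. Thus the finite convex functions $y\mapsto\bar f(c+(0,y))$ and $y\mapsto\bar f(c'+(0,y))$ share a subgradient everywhere, and so differ by a constant. By (A2) and Lemma 1(iv), $C\cap X$ lies in one coset of $H$.

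Label $C$ by the coset of $\pi(H)$ containing $\pi(C\cap X)$. Suppose the projections of two cells meet. After a translation in $\{0\}\times\mathbb R^r$ the cells share a point $x$, and hence the nonempty set $Z(x)\subseteq X$. So their labels agree. The projections are lattice polytopes of bounded diameter and form a locally finite closed cover of $\mathbb R^m$. By connectedness there is only one label. Thus $\pi(H)=\mathbb Z^m$.

If $(0,v)\in H$, then $h(0,jv)$ is affine in $j\in\mathbb Z$, so $v=0$. Consequently $H=\{(z,Az):z\in\mathbb Z^m\}$ for some $A$. Every $f\in\mathcal F$ thus has the form $\varphi(z)+\psi(y-Az)$, where $\varphi(z)=f(z,Az)$ and $\psi=f(0,\cdot)-f(0,0)$. The function $\psi$ is convex by Lemma 1(iv). This completes the proof if $m=0$.

For $m\ge1$, the functions $\varphi$ satisfy (A1) and (A2) on $\mathbb Z^m$. Given $z\in\mathbb R^m$, represent $(z,Az)=\sum\lambda_i(z_i,y_i)$ as in (R). Jensen's inequality for $\psi$ gives

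$$\sum\lambda_i\varphi(z_i)\le\bar f(z,Az)\le\bar\varphi(z).$$

So the functions $\varphi$ also satisfy (R), and the first case applies to them. ■

Theorem 2 does not ensure that a given triangulation contributes a maximal class, since $K(\mathcal T)$ might be properly contained in some $K(\mathcal T')$. This is where regularity enters.

**Proposition 2** *Let the periodic triangulation $\mathcal T$ be induced by a supercoercive function. Then $K(\mathcal T,A)\subseteq K(\mathcal T',A')$ implies $(\mathcal T,A)=(\mathcal T',A')$, and $K(\mathcal T,A)$ is a maximal admissible class. Two such classes are equivalent if and only if their triangulations are $GL_m(\mathbb Z)$-equivalent.*

Proof: Let $\varphi$ be the inducing function. The class contains the supercoercive function $\varphi(z)+|y-Az|^2$, so it is admissible by Theorem 2.

Suppose the inclusion holds. With $y'=y-A'z$, the function $|y'+(A'-A)z|^2$ is a sum of a function of $z$ and a function of $y'$. This forces $A=A'$. Also $\varphi\in K(\mathcal T')$, so $\bar\varphi$ is affine on each $m$-simplex of $\mathcal T'$. Such a simplex must lie in a simplex of $\mathcal T$, whose only lattice points are its vertices. Hence $\mathcal T'=\mathcal T$. Maximality now follows from Theorem 2.

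The linear automorphisms of $X$ have the form $(z,y)\mapsto(M_1z,\,M_2z+M_3y)$ with $M_1\in GL_m(\mathbb Z)$ and $M_3$ invertible. Such a map replaces $(\mathcal T,A)$ by $(M_1\mathcal T,\,(M_2+M_3A)M_1^{-1})$. This proves the last assertion. ■

## 3 The asymmetric class in four integer variables

Let $\Lambda_t$ be the set of integer $3\times3$ matrices whose row and column sums all equal $t$. We identify $\Lambda=\Lambda_0$ with $\mathbb Z^4$ through the upper left $2\times2$ block, and write $\langle x,x'\rangle=\sum x_{ij}x'_{ij}$ and $|x|^2=\langle x,x\rangle$.

Let $E_1=I,E_2,E_3$ be the even permutation matrices, $O_b$ the matrix of the transposition fixing $b$, and $J$ the matrix of ones. Then

$$\sum_aE_a=\sum_bO_b=J,\qquad\langle E_a,E_b\rangle=\langle O_a,O_b\rangle=3\delta_{ab},\qquad\langle E_a,O_b\rangle=1.\tag{2}$$

For $f:\Lambda\to\mathbb R$ put

$$w_+[f](N)=\sum_af(N+E_a)-\sum_bf(N+O_b),\qquad N\in\Lambda_{-1},$$

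$$w_-[f](N)=\sum_bf(N-O_b)-\sum_af(N-E_a),\qquad N\in\Lambda_{1}.$$

For $N\in\Lambda_{-1}$, distinct permutation matrices $U,U'$ of equal parity, and $W$ of the other parity, put

$$d[f](N;U,U',W)=f(N+W)+f(N+U+U'-W)-f(N+U)-f(N+U').$$

**Definition 2** $\mathcal E$ is the class of all $f:\Lambda\to\mathbb R$ for which $d[f]\ge0$, $w_+[f]\ge0$ and $w_-[f]\ge0$ for all arguments.

All three expressions vanish on affine functions. The system $d\ge0$ is invariant under permutations of rows and columns. It is also invariant under $x\mapsto-x$, as one sees by replacing $N$ with $-N-U-U'$. In contrast,

$$w_+[f(-\,\cdot)](N)=-w_-[f](-N).\tag{3}$$

We now describe Alexeev's triangulation in these coordinates. The hyperplanes $x_{ij}\in\mathbb Z$ divide the real span of $\Lambda$ into four-dimensional *chambers* $\{N\leqq x\leqq N+J\}$ with $N$ integral. Their vertices are integral, by the total unimodularity of the transportation constraints.

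At an interior point of a chamber, $x-N$ has entries in $(0,1)$. Its row and column sums are therefore $1$ or $2$. Call the sum of its entries the *type* of the chamber. The type lies in $\{3,4,5,6\}$ and changes by one across a facet. The map $x\mapsto-x$ exchanges types $t$ and $9-t$.

Let $B$ be the convex hull of the six permutation matrices. The chambers of type 3 are the sets $N+B$ with $N\in\Lambda_{-1}$. Those of type 6 are the sets $N-B$ with $N\in\Lambda_1$.

For type 4 we may permute rows and columns so that the row sums and the column sums of $x-N$ are both $(2,1,1)$. Exactly five $0/1$ matrices have these sums. Let $e_{11}$ be the matrix unit and $N'=N+e_{11}\in\Lambda_{-1}$. The chamber is then the simplex

$$S=N'+\operatorname{conv}\{E_2,E_3,O_2,O_3,Y\},\qquad Y=J-E_1-O_1.\tag{4}$$

By reflection, the chambers of type 5 are simplices too.

The only affine dependence among the vertices of $B$, up to a factor, is $\sum E_a=\sum O_b$. The facets of $B$ are simplices. Divide $N+B$ into the three simplices obtained by omitting one vertex $N+E_a$. Divide $N-B$ into the three obtained by omitting one vertex $N-O_b$. This gives a periodic triangulation $\mathcal R$.

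The triangle $N+\operatorname{conv}\{O_b\}$ belongs to $\mathcal R$. Its mirror image does not, because it has the same barycentre as the triangle $-N-\operatorname{conv}\{E_a\}$ of $\mathcal R$. Thus $\mathcal R\ne-\mathcal R$.

**Proposition 3** *$K(\mathcal R)=\mathcal E$. Every wall inequality of $\mathcal R$ is one of the inequalities of Definition 2.*

Proof: The walls inside $N\pm B$ give $w_\pm[f](N)\ge0$.

Every other wall is a facet of a chamber of type 4 or 5. By the symmetries of the system $d\ge0$, it suffices to examine the facets of (4), provided that we allow both triangulations of the neighbouring copy of $B$. We omit the translation by $N'$.

The facet opposite $Y$ is a facet of $B$. The simplex beyond it has fifth vertex $O_1$ or $E_1$. The respective dependences are

$$Y+O_1=E_2+E_3,\qquad Y+E_1=O_2+O_3 .$$

Both give an inequality $d[f]\ge0$.

The facet opposite $O_2$ consists of the points whose $(2,2)$ entry is zero. The matrix $e_{11}+E_2+E_3-O_2$ has entry $-1$ in that position and entries $0$ or $1$ elsewhere. Hence the simplex beyond the facet has fifth vertex $E_2+E_3-O_2$, and the wall inequality is $d[f](N';E_2,E_3,O_2)\ge0$. Exchanging the last two rows, the last two columns, or both, gives the remaining three facets. Thus $\mathcal E\subseteq K(\mathcal R)$.

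Conversely, let $f\in K(\mathcal R)$. The points $N+U$ and $N+U'$ span an edge of $\mathcal R$. Its midpoint is also the midpoint of $N+W$ and $N+U+U'-W$. Convexity of the interpolant gives $d[f]\ge0$. ■

Before constructing a function that induces $\mathcal R$, we show that the obvious candidates fail.

**Proposition 4** *Let $f\in\mathcal E$ and $v=O_1-E_1$. Then $\sum_{j\ge0}w_\pm[f](N+jv)<\infty$ for every $N\in\Lambda_{\mp1}$. If $f$ is a polynomial, then $w_\pm[f]=0$. In particular, no polynomial induces $\mathcal R$.*

Proof: For $N\in\Lambda_{-1}$ put $\delta(N)=d[f](N;O_2,O_3,E_1)$ and $M=N+J-E_1\in\Lambda_1$. Expanding with (2) gives

$$\delta(N)-\delta(N+v)=f(N+E_1)-\sum_bf(N+O_b)+\sum_bf(M-O_b)-f(M-E_1).$$

Since $M-E_2=N+E_3$ and $M-E_3=N+E_2$, the right-hand side equals $w_+[f](N)+w_-[f](M)$. Sum this identity along $N+jv$ and use $\delta\ge0$ to obtain the first assertion. If $f$ is a polynomial, then $w_\pm[f](N+jv)$ is a polynomial in $j$ that tends to zero, so it vanishes identically. ■

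An inducing function must therefore satisfy its wall inequalities strictly, but without a uniform margin.

**Theorem 3** *The triangulation $\mathcal R$ is induced by a supercoercive function. Explicitly, let*

$$u(x)=\frac13\max_{a=1,2,3}\langle x,E_a-O_a\rangle,\qquad\tilde u(x)=\sum_{z\in\Lambda}\mu_z\,u(x-z),$$

*where $\mu_z=c\,e^{-|z|^2}$ and $\sum\mu_z=1$. Then $h(x)=|x|^2+\tilde u(x)$ induces $\mathcal R$.*

Proof: For $Q(x)=|x|^2$, the relations (2) give

$$w_\pm[Q]=0,\qquad d[Q]=2\langle U-W,U'-W\rangle=2.\tag{5}$$

Define $\ell:\mathbb R^{3\times3}\to\mathbb R^3$ by $\ell_a(x)=\frac13\langle x,E_a-O_a\rangle$. Then $u=\max\ell$, where $\max$ denotes the largest coordinate. With $\omega_a=e_a-\frac13(1,1,1)^T$, (2) gives

$$\ell(E_a)=\omega_a,\qquad\ell(O_a)=-\omega_a,\qquad\ell(J)=0 .$$

Consequently, for both signs,

$$w_\pm[u](N)=\beta(\ell(N)),\qquad\beta(t)=\sum_a\big[\max(t+\omega_a)-\max(t-\omega_a)\big].$$

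We claim that

$$\beta(t)=\big(1-(\max t-\min t)\big)_+ .\tag{6}$$

Both sides are unchanged by permuting the coordinates or adding the same constant to all of them. So let $t=(0,-\sigma,-\tau)^T$ with $0\le\sigma\le\tau$. For $a=1,2,3$:

- the values of $\max(t+e_a)$ are $1$, $(1-\sigma)_+$, $(1-\tau)_+$;
- the values of $\max(t-e_a)$ are $(1-\sigma)_+-1$, $0$, $0$.

The two sums differ by $2+(1-\tau)_+$. Replacing $e_a$ by $\omega_a$ subtracts $2$, which proves (6).

Hence $w_\pm[u]\ge0$. The matrix $Y\in\Lambda_1$ in (4) has $\ell(Y)=0$, so

$$w_+[u](-Y)=w_-[u](Y)=1.$$

The series defining $\tilde u$ converges, since $u$ is Lipschitz. For fixed $N\in\Lambda_{\mp1}$, the matrices $N-z$ run through all of $\Lambda_{\mp1}$. Therefore

$$w_\pm[\tilde u](N)>0\qquad\text{for every }N\in\Lambda_{\mp1}.\tag{7}$$

It remains to bound $d[u]$. At least one of $U,U'$ has an index different from that of $W$, say $U$. For $v=U-W$ we then have $\ell(v)=\pm(\omega_a+\omega_b)$ with $a\ne b$. Every difference $u(x+v)-u(x)$ lies in the interval $[\min\ell(v),\max\ell(v)]$, which has length $1$. As $d[u]$ is a difference of two such differences, $|d[u]|\le1$. Hence also $|d[\tilde u]|\le1$.

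With (5) and (7) we obtain $d[h]\ge1$ and $w_\pm[h]>0$. By Proposition 3, $h$ induces $\mathcal R$. Finally, $\sum_a\ell_a=0$ implies $u\ge0$, so $h\ge Q$ is supercoercive. ■

By Propositions 2 and 3, $\mathcal E$ is a maximal admissible class, and so is its mirror image. The next example shows that the duals can differ when the two classes are mixed.

**Example 1:** On $X=\Lambda$ let

$$f(x)=|x+Y|^2+u(x)-\tfrac{10}3,\qquad g(x)=|x+Y|^2+u(-x)-\tfrac{10}3 .$$

The preceding proof shows that $f$ and $g(-\,\cdot)$ belong to $\mathcal E$.

The pair $(f,g)$ equals $(0,\frac13)$ at the points $O_b-Y$ and $(\frac13,0)$ at the points $E_a-Y$. At every other point $|x+Y|^2\ge5$, so both functions are at least $\frac53$. Thus $G=\{E_a-Y:a=1,2,3\}$, and $q=1$ gives $\sup(P_1^*)=\inf(P)=\frac13$.

The two triples have the common barycentre $J/3-Y$. Inequality (1) at this point gives $\sup(P_3^*)\le0$, and $(p,q)=(0,0)$ gives equality.

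## 4 The higher dimensions and the list of maximal classes

**Theorem 4** *For every $m\ge4$ there is a periodic triangulation $\mathcal R_m\neq-\mathcal R_m$ of $\mathbb Z^m$ that is induced by a supercoercive function. In particular, it is regular and not Delaunay.*

Proof: Write the points of $\mathbb Z^m=\Lambda\times\mathbb Z^{m-4}$ as $(x,t)$, and call the sets $\Lambda\times\{t\}$ *layers*. For a quadratic form $Q'$ on $\mathbb R^m$, the values $d[Q'(\cdot,t)]$ and $w_\pm[Q'(\cdot,t)]$ depend on neither $N$ nor $t$. Moreover $w_-=-w_+$ by (3).

The equation $w_+=0$ defines a rational hyperplane in the space of forms. By (5) it contains $|x|^2+|t|^2$. Choose a nearby form $Q'$ in this hyperplane that is positive definite, has $d>0$, and lies in no other rational hyperplane.

Let $D$ be an $m$-dimensional Delaunay polytope of $Q'$. Its vertices are the lattice points at which $Q'$ equals a certain affine minorant of $Q'|_{\mathbb Z^m}$. Consider a minimal affine dependence $(c_i)$ among vertices $z_i$ of $D$, with nonzero integer coefficients. Then $\sum c_iQ'(z_i)=0$.

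Put $M_c=\sum c_iz_iz_i^T$. We have $M_cp=0$ exactly when $(c_i\,p^Tz_i)_i$ is again an affine dependence. By minimality, this happens exactly when $p^Tz_i$ is independent of $i$. So the range of $M_c$ is the direction space of $\operatorname{aff}\{z_i\}$, and in particular $M_c\neq0$. By the choice of $Q'$, the matrix $M_c$ is proportional to the corresponding matrix for the dependence of $N+B$. Hence the $z_i$ lie in one layer.

On each layer, $Q'$ has $w_\pm=0$ and $d>0$. By the proof of Proposition 3, its convex interpolant there is affine on every chamber and bends across every facet between chambers. The vertices of $D$ in a layer are therefore the vertices of a face of a chamber. If they are affinely dependent, they are the six vertices of some $N\pm B$.

This cannot happen in two different layers. Both sets would contain a pair of points with difference $E_1-E_2$. The resulting parallelogram would give a minimal dependence not contained in a layer.

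So either $D$ is a simplex, or its vertices have exactly one affine dependence up to a factor, namely that of some $N\pm B$. Subdivide every $D$ by lifting its vertices $(x,t)$ to height $\tilde u(x)$. These subdivisions agree on common faces. By (7), in the second case $D$ is divided into three simplices, obtained by omitting the same vertices as in the definition of $\mathcal R$. We obtain a periodic triangulation $\mathcal R_m$. The triangles used for $\mathcal R$ show that $\mathcal R_m\ne-\mathcal R_m$.

Consider $Q'+\varepsilon\tilde u$ with $\varepsilon>0$. At a wall inside a Delaunay polytope, the wall inequality reads $\varepsilon w_\pm[\tilde u]\ge0$ and is strict. At the other walls, the contribution of $Q'$ is positive and translation invariant, and there are finitely many walls up to translation. The contribution of $\tilde u$ at these walls is uniformly bounded, because $\tilde u$ is Lipschitz. For small $\varepsilon$, the supercoercive function $Q'+\varepsilon\tilde u$ therefore induces $\mathcal R_m$. ■

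**Corollary 1** *Every periodic triangulation of $\mathbb Z^m$ with $m\le4$ is induced by a supercoercive function, and hence is regular.*

Proof: This is clear for Delaunay triangulations. By (DG) only one further triangulation remains, up to equivalence. It must be $\mathcal R$, since $\mathcal R\ne-\mathcal R$. Theorem 3 applies. ■

**Proof of Theorem 1:** Let $m\le4$. By Corollary 1 and Proposition 2, every $K(\mathcal T,A)$ is a maximal admissible class. By Theorem 2 there are no others. By Proposition 2, their equivalence classes correspond to those of the periodic triangulations. Now (DG) and Proposition 3 give **(a)** and **(b)**.

For $m\le3$ all maximal classes are Delaunay classes and are therefore invariant under reflection. For $m\ge4$, Theorem 4 and Proposition 2 show that $K(\mathcal R_m,0)$ is maximal and differs from its mirror image $K(-\mathcal R_m,0)$. This proves **(c)**. ■

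We do not obtain a list for $m\ge5$. Theorem 2 remains valid there, but non-regular periodic triangulations exist [6, Theorem 7.4]. By Theorem 4, testing quadratic forms does not suffice to identify the regular ones.
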